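# On the unavoidable difference between ranking vectors for pairwise comparison matrices with few errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenvalue method and the geometric mean method can return the same priority vector for an inconsistent pairwise comparison matrix. We determine how many erroneous comparisons this requires when the order $n$ is large and the entries are arbitrary positive reals. For all sufficiently large $n$, the least number is $2n/3$ if $3$ divides $n$, and $\lceil 2n/3\rceil+1$ otherwise. We also find the asymptotically optimal lower bound on the maximal compatibility index of the two vectors, given an upper limit on the number of errors and a fixed lower limit on Koczkodaj's index. Its leading coefficient is a step function of the number of errors, with steps only at $n/2,\,2n/3,\,3n/4,\dots$ For fixed small inconsistency and large $n$, agreement requires nearly $n$ errors. For at most $n/2-1$ errors, we give an explicit lower bound valid for every $n$.

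**Keywords:** pairwise comparisons, AHP, eigenvalue method, geometric mean method, compatibility index, perturbed matrices

## 1. Introduction

Comparing alternatives two at a time has a long history in voting and psychometrics. It became a standard decision-making tool with Saaty's Analytic Hierarchy Process (AHP) [14], in which priorities are computed by the eigenvalue method (EVM). The main competitor of EVM is the geometric mean method (GMM) of Crawford and Williams [5]. Herman and Koczkodaj observed experimentally that the two give similar results for nearly consistent data [8], whereas Tran showed that in general they can order the alternatives quite differently [15].

Kułakowski, Mazurek and Strada [11] related the difference between the methods to Koczkodaj's inconsistency index $KI$. They proved that the compatibility indices of the two ranking vectors lie between $\kappa^2$ and $\kappa^{-2}$, where $\kappa=1-KI$. Ordinal consequences were drawn in [13]. The arXiv version of [11] also concludes from its lower estimates that any inconsistency forces the two vectors to differ.

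That conclusion cannot hold in general, and identical vectors do satisfy the lower estimates of [11]. The methods always coincide for three alternatives [5], as is recalled in [13]. They also coincide when a consistent matrix of order $n$ is disturbed by the same factor along a cycle of $n$ comparisons. DeTurck [6] used matrices of this kind to study left and right eigenvectors (see also [3]).

The present article determines how much of the conclusion is true. The missing parameter is the number of *errors*, that is, of comparisons that must be changed to make the matrix consistent. Matrices with up to three errors were described by means of graphs in [4], and explicit eigenvectors are known for one and two errors [7, 1]. We know of no earlier nontrivial lower bound on the difference between EVM and GMM for a general number of errors. We prove the following.

- With at most $n/2-1$ errors, inconsistency separates the two vectors by an explicit amount, for every $n$ (Theorem 8).
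- For fixed $\kappa$ and $k$, we find the best lower bound, asymptotically in $n$ and with its exact leading constant, for matrices with $KI\ge1-\kappa$ and fewer than $kn/(k+1)$ errors (Theorem 12).
- For large $n$, the least number of errors in an inconsistent matrix on which the methods agree is $2n/3$ or $\lceil2n/3\rceil+1$, according to whether $3$ divides $n$ (Theorem 14).
- For fixed small inconsistency and large $n$, agreement requires nearly $n$ errors (Theorem 16).

Section 2 introduces the basic notions, and Section 3 contains the theorems and their proofs. Numerical examples are given in Section 4. Section 5 summarizes the results and their limitations.

## 2. Preliminaries

### 2.1. PC matrices and priority vectors

**Definition 1.** A *PC (pairwise comparison) matrix* of order $n\ge3$ is a positive matrix $C=[c_{ij}]$ with $c_{ij}c_{ji}=1$ for all $i,j$. It is *consistent* if $c_{ij}=v_i/v_j$ for some positive vector $v$.

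The EVM vector $w_{ev}$ is the positive right eigenvector of $C$, belonging to the Perron eigenvalue $\lambda$. The GMM vector $w_{gm}$ has components proportional to $(\prod_jc_{ij})^{1/n}$. Both are scaled to have sum $1$.

### 2.2. Inconsistency and errors

**Definition 2** ([9]). *Koczkodaj's index* of $C$ is
$$KI(C)=1-\min_{i,j,l}c_{ij}c_{jl}c_{li}.$$

This index measures how severe the inconsistency is. The next quantity measures how widespread it is.

**Definition 3.** The *number of errors* $\mathit{err}(C)$ is the least number of entries above the diagonal in which $C$ differs from a consistent matrix.

**Example 4.** Let $n\ge4$ and $b>0$. Put $c_{i,i+1}=e^b$ and $c_{i+1,i}=e^{-b}$, with indices modulo $n$, and let all other entries be $1$. All rows have the same sum and the same product, so $w_{ev}=w_{gm}$. Here $\mathit{err}(C)\le n$, and $KI(C)=1-e^{-2b}$ can be any number in $(0,1)$.

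Hence only matrices with fewer than $n$ errors can admit a nontrivial lower bound.

### 2.3. Comparing the two rankings

**Definition 5** ([11]). The *maximal compatibility index* of the two ranking vectors is
$$B(C)=\mathit{compmax}(w_{ev},w_{gm})=\max_{i,j}\frac{w_{ev}(i)}{w_{ev}(j)}\cdot\frac{w_{gm}(j)}{w_{gm}(i)}.$$

Thus $B(C)\ge1$, with equality exactly when $w_{ev}=w_{gm}$.

A *rescaling* $c_{ij}\mapsto c_{ij}v_j/v_i$ divides both priority vectors componentwise by $v$, up to normalization. It preserves $KI$, $\mathit{err}$ and $B$. It can also bring both vectors arbitrarily close to the same unit vector. For this reason the Manhattan and Chebyshev distances have no positive lower bound in terms of $KI$ and $\mathit{err}$, and we work with $B$.

## 3. How close can EVM and GMM be?

We use the functions
$$\varphi(x)=e^x-1-x,\qquad \psi(x)=\varphi(x)+\varphi(-x)=2\cosh x-2,$$
and, for $0<\kappa\le1$,
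$$h(\kappa)=\psi\left(\tfrac13\ln\kappa\right)=\kappa^{1/3}+\kappa^{-1/3}-2.$$
The function $\varphi(x)/x^2=\int_0^1(1-y)e^{xy}\,dy$ is positive and strictly increasing on $\mathbb R$. Consequently, $\varphi(a)/\varphi(-a)$ increases strictly from $1$ to $\infty$ as $a$ runs over $(0,\infty)$.

For $y\ge0$, define
$$F(y)=\varphi(-a),\quad\text{where } a\ge0\text{ and }\varphi(a)=y.$$
Then $F$ is increasing, while $F(y)/y$ decreases strictly from $1$ to $0$. Therefore, for each integer $k\ge1$, the function
$$\Gamma_k(y)=\max\{0,\;y-(k-1)F(y)\}$$
is nondecreasing.

### 3.1. Loads of alternatives

After a rescaling, we may assume that $c_{ij}=e^{x_{ij}}$, where the skew-symmetric matrix $[x_{ij}]$ is nonzero on exactly $m=\mathit{err}(C)$ unordered pairs. These pairs are the edges of the *error graph* $G$ on $\{1,\dots,n\}$. We write $j\sim i$ for adjacency and $d_i$ for the degree of $i$. Put
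$$s_i=\frac1n\sum_jx_{ij},\qquad r_{ij}=x_{ij}-s_i+s_j,\qquad X=\max_{i,j}|x_{ij}|,\qquad R=\max_{i,j}|r_{ij}|.$$
Then $w_{gm}(i)$ is proportional to $e^{s_i}$. We have $\sum_is_i=0$, $r_{ji}=-r_{ij}$ and $\sum_jr_{ij}=0$. If $j\not\sim i$, then $r_{ij}=s_j-s_i$.

Every edge satisfies $d_i+d_j\le m+1$. Applying this to an edge with $|x_{ij}|=X$ gives the second of the inequalities
$$|s_i|\le\frac{d_iX}{n},\qquad R\ge\frac{n-m-1}{n}\,X.\tag{1}$$

**Definition 6.** The *load* of alternative $i$ is
$$\mu_i=\sum_j\varphi(r_{ij})=\sum_je^{r_{ij}}-n.$$
The largest and smallest loads are denoted by $\mu_{\max}$ and $\mu_{\min}$.

The next lemma shows that the methods differ to the extent that the loads are unequal. The triad argument in (a) follows the idea used by Koczkodaj and Szwarc [10] to bound $\lambda$, and the bound on $R$ appears in [11].

**Lemma 7.** *Let $\kappa=1-KI(C)$.*

*(a) We have $\mu_{\max}\ge h(\kappa)$, $\mu_{\max}\ge\varphi(R)\ge R^2/2$ and $R\le\ln(1/\kappa)$.*

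*(b) We have $B(C)^2\ge(n+\mu_{\max})/(n+\mu_{\min})$. Moreover, $B(C)=1$ if and only if all loads are equal.*

*(c) If $\mu_{\max}\le H$, then, with an implied constant depending only on $H$,*
$$\mu_{\max}-\mu_{\min}=\bigl(n+O(\sqrt n)\bigr)\bigl(B(C)-1\bigr).$$

*Proof.* (a) The largest value of $|r_{ij}+r_{jl}+r_{li}|$ is $\ln(1/\kappa)$. For a triad attaining it, convexity of $\psi$ gives
$$\mu_i+\mu_j+\mu_l\ge\psi(r_{ij})+\psi(r_{jl})+\psi(r_{li})\ge3h(\kappa).$$
The second claim holds because some $r_{ij}$ equals $R$. The third follows from $r_{ij}=\frac1n\sum_l(r_{ij}+r_{jl}+r_{li})$.

(b) The Perron vector $u$ of $[e^{r_{ij}}]$ is proportional to $w_{ev}/w_{gm}$. Scale it so that $\min u_i=1$ and $\max u_i=B=B(C)$. For all $i,j$,
$$n+\mu_i\le\lambda u_i\le\lambda B,\qquad \lambda\le\lambda u_j\le B(n+\mu_j).$$
This proves the inequality. The vector $u$ is constant exactly when the row sums $n+\mu_i$ are equal.

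(c) The eigenvector equation can be written as
$$\lambda u_i=\sum_ju_j+\mu_i+\sum_j(e^{r_{ij}}-1)(u_j-1).$$
Since $R\le\sqrt{2H}$, we have $(e^{r_{ij}}-1)^2=O(\varphi(r_{ij}))$. By the Cauchy–Schwarz inequality, the last sum is $O(\sqrt n)(B-1)$. Taking the maximum minus the minimum over $i$ gives
$$\lambda(B-1)=\mu_{\max}-\mu_{\min}+O(\sqrt n)(B-1).$$
Finally, $\lambda$ lies between the extreme row sums, so $n\le\lambda\le n+H$. ∎

This already yields a lower bound for matrices of any order.

**Theorem 8.** *Let $C$ be an inconsistent PC matrix with $m=\mathit{err}(C)\le n/2-1$, and let $h=h(1-KI(C))$. Then*
$$B(C)\ge\sqrt{\frac{n+h}{n+\theta h}}>1,\qquad\text{where }\ \theta=\frac{m(m+1)}{(n-m-1)^2}<1.$$

*Proof.* We have $\theta<1$ because $n-m-1\ge m+1$. Also,
$$\sum_id_i^2=\sum_{\{i,j\}\in E(G)}(d_i+d_j)\le m(m+1).$$
Hence (1) gives $\sum_js_j^2\le\theta R^2$. In particular, $|s_j|\le R$ for all $j$.

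As $2m<n$, the graph $G$ has an isolated vertex $z$, and $r_{zj}=s_j$ for all $j$. Thus
$$\mu_{\min}\le\sum_j\varphi(s_j)\le\frac{\varphi(R)}{R^2}\sum_js_j^2\le\theta\mu_{\max}.$$
The function $(n+y)/(n+\theta y)$ increases with $y$, so Lemma 7(a) and (b) complete the proof. ∎

### 3.2. Reduction to the error graph

With more errors, one alternative may take part in a large share of them. Its errors then affect every load, and very large errors might conceivably equalize the loads. We show that this cannot happen with fewer than about $n$ errors.

**Lemma 9.** *For $0<\eta<1$ and $T\ge0$ there are constants $H$ and $n_0$ with the following property. If $n\ge n_0$, $m\le(1-\eta)n$ and $B(C)\le1+T/n$, then $\mu_{\max}\le H$.*

*Proof.* Throughout, $n$ is large in terms of $\eta$ and $T$. By (1), $X\le2R/\eta$ and $\sum_j|s_j|\le2X$. Since $B(C)^{-2}\ge1-2T/n\ge1/2$, Lemma 7 gives
$$\mu_{\min}\ge\tfrac12\mu_{\max}-2T\ge\tfrac12\varphi(R)-2T.\tag{2}$$

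Put $\gamma=\eta/6$, and call a vertex *ordinary* if its degree is at most $2/\gamma$. At most $\gamma n$ vertices are not ordinary. By (1), an ordinary vertex $i$ satisfies
$$|s_i|\le\gamma R,\qquad \sum_j|r_{ij}|\le(2d_i+2)X\le KR,$$
where $K$ depends only on $\eta$. As $\varphi(x)\le|x|e^{\max\{x,0\}}$ and $\max_jr_{ij}\ge0$, it also satisfies
$$\mu_i\le KR\exp\bigl(\max_jr_{ij}\bigr).\tag{3}$$

Choose $R_0>0$ so that $\frac12\varphi(y)-2T>Kye^{(1-\gamma)y}$ for all $y>R_0$. It suffices to prove $R\le R_0$. Indeed, (3) then bounds $\mu_{\min}$, and (2) bounds $\mu_{\max}$.

Suppose that $R>R_0$. By (2) and (3), for each ordinary $i$ we can choose a vertex $f(i)$ with
$$r_{i,f(i)}\ge(1-\gamma)R.$$
By skew-symmetry, the unordered pairs $\{i,f(i)\}$ are distinct.

Call $v$ a *peak* if $s_v\ge(1-2\gamma)R$. A peak is not ordinary. If $\{i,f(i)\}$ is not an edge, then $s_{f(i)}=r_{i,f(i)}+s_i$, so $f(i)$ is a peak. There are at least $(1-\gamma)n>m$ pairs $\{i,f(i)\}$, so a peak exists.

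For a peak $v$, let $N$ be the number of vertices $j$ with $r_{jv}<(1-3\gamma)R$, and let $W_v$ be the set of ordinary vertices among them. From
$$0=\sum_jr_{jv}\ge(n-N)(1-3\gamma)R-NR$$
we obtain $N\ge(1-3\gamma)n/2$. Hence
$$|W_v|\ge(1-5\gamma)n/2>m/2.$$
Every $j\in W_v$ is adjacent to $v$, since otherwise $r_{jv}=s_v-s_j\ge(1-3\gamma)R$.

Each peak is thus joined to ordinary vertices by more than $m/2$ edges, so there is exactly one peak $v$. For $j\in W_v$ we have $f(j)\ne v$ by the definition of $W_v$. Therefore $\{j,f(j)\}$ is an edge not containing $v$. Together with the edges from $v$ to $W_v$, this gives $2|W_v|>m$ distinct edges, a contradiction. ∎

Once the loads are bounded, the load of a vertex of small degree is essentially determined by its own edges.

**Lemma 10.** *Let $m\le(1-\eta)n$, $n\ge2/\eta$ and $\mu_{\max}\le H$. Then*
$$\sum_js_j^2=O(\mu_{\max}/n),\tag{4}$$
*and every vertex $i$ of degree at most $D$ satisfies*
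$$\mu_i=\sum_{j\sim i}\varphi(r_{ij})+O(\mu_{\max}/n).\tag{5}$$
*The implied constants depend only on $\eta$, $H$ and $D$.*

*Proof.* Since $R\le\sqrt{2H}$, the quantities $\varphi(r_{ij})$ and $r_{ij}^2$ are within constant factors of each other.

Let $p_i=\sum_{j\sim i}r_{ij}$. Then $p=(nI-L)s$, where $L$ is the Laplacian of $G$. We have $L=JJ^T$ for an oriented incidence matrix $J$, and the absolute row sums of $J^TJ$ are at most $m+1$. Thus $\|L\|_2\le m+1$, and so $\|s\|_2\le2\|p\|_2/(\eta n)$. Moreover,
$$\|p\|_2^2\le\sum_id_i\sum_jr_{ij}^2=O(n\mu_{\max}).$$
This proves (4).

The vertices not adjacent to $i$ contribute to $\mu_i$ at most a constant times
$$\sum_j(s_j-s_i)^2=\|s\|_2^2+ns_i^2.$$
By (1), $ns_i^2=O(R^2/n)=O(\mu_{\max}/n)$, which proves (5). ∎

We will also use a simple count. A connected component that is not a tree has at least as many edges as vertices. Counting isolated vertices as trees, we conclude that
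$$G\text{ has at least }n-m\text{ tree components.}\tag{6}$$

### 3.3. The optimal lower bound

The extremal matrices are built from stars and cycles. Fix $k\ge1$. Partition the alternatives into one or more stars, each with a centre and $k-1$ leaves, and any number of directed cycles of length at least $3$. Define the PC matrix $C(a,b)$ by putting

- $c_{ij}=e^a$ if $i$ is a leaf and $j$ is its centre,
- $c_{ij}=e^b$ if $i\to j$ is an arc of a cycle,

with reciprocals in the transposed positions and ones elsewhere.

Here $s_i$ equals $a/n$ at leaves, $-(k-1)a/n$ at centres, and $0$ on cycles. Every $r_{ij}$ outside the stars and cycles is therefore $O(1/n)$. Uniformly for bounded $a$, the loads are
$$\begin{aligned}\mu_{\rm leaf}&=\varphi(a)+O(1/n),\\ \mu_{\rm centre}&=(k-1)\varphi(-a)+O(1/n),\\ \mu_{\rm cycle}&=\psi(b)+\sigma(a),\end{aligned}\tag{7}$$
where $\sigma(a)=\sum_j\varphi(s_j)=O(1/n)$. The first two loads are continuous in $a$ and do not depend on $b$.

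**Lemma 11.** *Let $0<y<(k-1)F(y)$. For all sufficiently large $n$ and every such partition, there are $a,b>0$ with $\psi(b)>y$ for which all loads of $C(a,b)$ are equal and positive.*

*Proof.* By the assumption, we can choose $0<a_1<a_2$ such that $\varphi(a_1)>y$ and
$$\frac{\varphi(a_1)}{\varphi(-a_1)}<k-1<\frac{\varphi(a_2)}{\varphi(-a_2)}.$$
For large $n$, (7) shows that $\mu_{\rm leaf}-\mu_{\rm centre}$ is negative at $a_1$ and positive at $a_2$. Let $a\in(a_1,a_2)$ be a zero of this difference. Then
$$\mu_{\rm leaf}-\sigma(a)\ge\varphi(a_1)-O(1/n)>y,$$
and we choose $b>0$ with $\psi(b)=\mu_{\rm leaf}-\sigma(a)$. ∎

Let
$$B_n(m,\kappa)=\inf\{B(C):\ C\text{ has order }n,\ \mathit{err}(C)\le m,\ KI(C)\ge1-\kappa\}.$$
This is the best lower bound that holds for all matrices with at most $m$ errors and inconsistency at least $1-\kappa$.

**Theorem 12.** *Fix an integer $k\ge1$ and $0<\kappa<1$, and let $h=h(\kappa)$. As $n\to\infty$, uniformly for*
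$$\frac{k-1}{k}\,n+6\le m<\frac{k}{k+1}\,n,$$
*we have*
$$B_n(m,\kappa)=1+\frac{\Gamma_k(h)}{n}+O(n^{-3/2}).\tag{8}$$
*The lower estimate in (8) holds for every $m<kn/(k+1)$. If $h<(k-1)F(h)$ and $n$ is large, then in the displayed range the infimum is attained by a matrix with $w_{ev}=w_{gm}$.*

*Proof.* *Lower estimate.* Let $\mathit{err}(C)<kn/(k+1)$ and $KI(C)\ge1-\kappa$. Since $\Gamma_k(h)\le h$, we may assume that $B(C)\le1+h/n$. Lemma 9, with $\eta=1/(k+1)$, then bounds $\mu_{\max}$ by a constant.

By (6), there are more than $n/(k+1)$ tree components, so one of them has at most $k$ vertices. In this tree, move from $i$ to a neighbour $j$ whenever $r_{ij}>0$. The walk cannot revisit a vertex. It therefore ends at a *sink*, that is, a vertex $v$ with $r_{jv}\ge0$ for all $j\sim v$.

For each $j\sim v$ we have $\varphi(r_{jv})\le\mu_j\le\mu_{\max}$. Hence
$$\varphi(r_{vj})=F(\varphi(r_{jv}))\le F(\mu_{\max}).$$
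By (5), $\mu_v\le(k-1)F(\mu_{\max})+O(1/n)$. Using Lemma 7(a) and the monotonicity of $\Gamma_k$, we get
$$\mu_{\max}-\mu_{\min}\ge\Gamma_k(\mu_{\max})-O(1/n)\ge\Gamma_k(h)-O(1/n).$$
Lemma 7(c) now gives the lower estimate.

*Upper estimate.* Take $q=\lfloor(n-6)/k\rfloor$ stars. At least six vertices remain, and we split them into a triangle and one other cycle. Then
$$\mathit{err}(C(a,b))\le n-q\le\frac{k-1}{k}\,n+6.$$
The triangle gives $KI\ge1-e^{-3b}$, which is at least $1-\kappa$ whenever $b>0$ and $\psi(b)\ge h$.

If $h\ge(k-1)F(h)$, choose $a,b>0$ with $\varphi(a)=\psi(b)=h$. By (7), $\mu_{\max}-\mu_{\min}=\Gamma_k(h)+O(1/n)$, and Lemma 7(c) gives (8).

If $h<(k-1)F(h)$, Lemma 11 with $y=h$ and Lemma 7(b) give an admissible matrix with $B=1$. ∎

Thus allowing more errors has no first-order effect until their number reaches one of the values $n/2,\,2n/3,\,3n/4,\dots$ At each of them the coefficient drops by the same amount $F(h)$, until it is cut off at zero.

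**Corollary 13.** *Fix $0<\kappa<1$, let $h=h(\kappa)$, and suppose that $k-2<h/F(h)<k-1$ for an integer $k\ge3$. For large $n$, the least number of errors in a PC matrix with $KI\ge1-\kappa$ and $w_{ev}=w_{gm}$ lies between $\frac{k-1}{k}n$ and $\frac{k-1}{k}n+6$.*

*Proof.* Since $\Gamma_{k-1}(h)>0$, the lower estimate of Theorem 12 for $k-1$ excludes fewer than $\frac{k-1}{k}n$ errors. The matrix constructed in its proof for $k$ has $B=1$ and at most $\frac{k-1}{k}n+6$ errors. ∎

### 3.4. The least number of errors that permits agreement

We now drop the restriction on $KI$. This needs a further argument, because the inconsistency may tend to zero arbitrarily fast as $n$ grows.

**Theorem 14.** *For all sufficiently large $n$, the least value of $\mathit{err}(C)$ among inconsistent PC matrices of order $n$ with $w_{ev}=w_{gm}$ is*
$$\begin{cases}2n/3&\text{if }3\mid n,\\ \lceil2n/3\rceil+1&\text{otherwise.}\end{cases}$$

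*Proof.* For the construction, use stars with $k=3$. Add no cycle, one $4$-cycle or one $5$-cycle, according to whether $n\equiv0,1$ or $2\pmod3$. The numbers of edges are $2n/3$, $(2n+4)/3$ and $(2n+5)/3$, as required. Lemma 11 applies because $y<2F(y)$ for small $y>0$. The resulting matrix has equal loads, so $w_{ev}=w_{gm}$. Its loads are positive, so it is inconsistent.

Conversely, let $C$ be inconsistent, with $B(C)=1$ and $m\le\lceil2n/3\rceil$. All loads have a common value $\mu>0$, which is bounded by Lemma 9. By (5),
$$\sum_{j\sim i}\varphi(r_{ij})=\mu\,\bigl(1+O(1/n)\bigr)\qquad\text{whenever }d_i\le4.\tag{9}$$
In particular, $G$ has no isolated vertex when $n$ is large.

*No component has two vertices.* Suppose that $\{i,j\}$ is a component, with $s_i=-s_j=\varepsilon>0$. Put $r=r_{ij}=(n-2)\varepsilon$. Then $r$ is bounded, and (9) gives $\mu=O(r^2)$. Since $\sum_{l\ne i,j}s_l=0$, estimate (4) yields
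$$S:=\sum_{l\ne i,j}e^{s_l}=n-2+O(r^2/n).$$
The equality $\mu_i=\mu_j$ reads $e^r+e^{-\varepsilon}S=e^{-r}+e^{\varepsilon}S$. Hence
$$\sinh r=S\sinh\varepsilon=r+O(r^3/n^2).$$
For large $n$, this contradicts $\sinh r\ge r+r^3/6$.

Every component therefore has at least three vertices, and
$$m\ge n-\lfloor n/3\rfloor=\lceil2n/3\rceil.$$
This settles the case $3\mid n$.

*Equality is impossible when $3\nmid n$.* Suppose it occurs for infinitely many such $n$. Then $G$ is a forest with $\lfloor n/3\rfloor$ components. For large $n$, one component is a path $P$ on three vertices, and another is a tree $U$ on four or five vertices. Pass to a subsequence along which $U$ is the same tree, and along which $\mu$ and the values $r_{ij}$ on $P$ and $U$ converge.

The limit of $\mu$ is positive. Otherwise $\varphi(r_{ij})/\varphi(r_{ji})\to1$ on both edges of $P$. Equation (9) at the two leaves would then make the sum at the middle vertex equal to $(2+o(1))\mu$, contrary to (9).

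Keeping the same letters for the limits, we have $\mu>0$ and, on both trees,
$$\sum_{j\sim i}\varphi(r_{ij})=\mu\qquad\text{for every vertex }i.\tag{10}$$
With $\mu>0$, this system has no solution on a tree with one or two vertices, because $\varphi(r)\ne\varphi(-r)$ for $r\ne0$. Hence no edge of $P$ or $U$ has $r_{ij}=0$, since deleting it would leave a solution on such a tree.

Let $a>0$ satisfy $\varphi(a)=\mu$. By (10), $r_{ij}\le a$ on each edge, with equality only if $i$ is a leaf. Conversely, a leaf $i$ has $r_{ij}=a$, since a negative value would give $\varphi(r_{ji})>\varphi(r_{ij})=\mu$. The middle vertex of $P$ now shows that $\varphi(-a)=\mu/2$.

Consider a sink $v$ of $U$. Each neighbour contributes to the sum (10) at $v$ a positive amount not exceeding $\mu/2$, with equality exactly when that neighbour is a leaf. Thus $v$ has degree at least $2$.

If the degree is $2$, both neighbours must be leaves, so $U$ has only three vertices. If the degree is at least $3$, at least two neighbours are leaves, because $U$ has at most five vertices. The sum then exceeds $\mu$. Both cases are impossible. ∎

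### 3.5. Small inconsistency

Corollary 13 shows that very high inconsistency can be hidden only by nearly $n$ errors. The same turns out to be true of low inconsistency. We use two published results.

- **Curve selection** [12]. If $0$ is a non-isolated point of a real analytic set, then the set contains a nonconstant real analytic arc through $0$.
- **Ax's theorem** [2]. Let $y_1,\dots,y_p\in\mathbb C[[\tau]]$, with $p\ge1$, have zero constant terms and be linearly independent over $\mathbb Q$. Then $\mathbb C(y_1,\dots,y_p,e^{y_1},\dots,e^{y_p})$ has transcendence degree at least $p+1$ over $\mathbb C$.

**Lemma 15.** *For every finite tree there is $\rho>0$ with the following property. If numbers $r_{ij}=-r_{ji}$ on its edges satisfy $|r_{ij}|\le\rho$ and (10) for some $\mu$, then they all vanish and $\mu=0$.*

*Proof.* The claim is trivial for a single vertex. If it fails for a larger tree, curve selection provides power series $r_{ij}(\tau)$, without constant terms and not all zero, which satisfy (10) for some series $\mu(\tau)$.

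The additive group generated by the $r_{ij}(\tau)$ is free abelian. Let $y_1,\dots,y_p$ be a basis of it, and put $\mathbb K=\mathbb C(e^{y_1},\dots,e^{y_p})$. Each $e^{r_{ij}}$ belongs to $\mathbb K$.

When (10) is summed over all vertices, the linear terms cancel. Hence $\mu\in\mathbb K$, and so, for every $i$,
$$\sum_{j\sim i}r_{ij}=\sum_{j\sim i}(e^{r_{ij}}-1)-\mu\in\mathbb K.$$
Summing these expressions over the vertices on one side of an edge leaves just the value on that edge. Therefore all $r_{ij}$ belong to $\mathbb K$, and so do $y_1,\dots,y_p$. But $\mathbb K$ has transcendence degree at most $p$, which contradicts Ax's theorem. ∎

**Theorem 16.** *For every $0<\eta<1$ there is $\delta_0>0$ with the following property. For each $0<\delta\le\delta_0$ there are $c>0$ and $n_0$ such that*
$$B(C)\ge1+c/n$$
*whenever $n\ge n_0$, $\mathit{err}(C)\le(1-\eta)n$ and $\delta\le KI(C)\le\delta_0$.*

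*Proof.* Choose $\rho>0$ for which Lemma 15 holds on all trees with at most $1/\eta$ vertices, and put $\delta_0=1-e^{-\rho}$. If the assertion fails for some $\delta$, there is a sequence of admissible matrices with $n\to\infty$ and $n(B(C)-1)\to0$.

Their loads are bounded by Lemma 9, and $\mu_{\max}-\mu_{\min}\to0$ by Lemma 7(c). Lemma 7(a) gives $\mu_{\max}\ge h(1-\delta)>0$ and $R\le\rho$.

By (6), each error graph has a tree component with at most $1/\eta$ vertices. Along a subsequence, this tree is fixed and the values $r_{ij}$ on it converge. By (5), the limit satisfies (10) with $\mu>0$ and $|r_{ij}|\le\rho$. This contradicts Lemma 15. ∎

Hence, for fixed small $KI$ and large $n$, the cycle of Example 4 is almost the most economical way to make the two methods agree.

## 4. Numerical examples

### 4.1. Agreement with $2n/3$ changed comparisons

Let $n=9$ and $y=1+\sqrt3$. Starting from the matrix of ones, set
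$$c_{13}=c_{23}=c_{46}=c_{56}=c_{79}=c_{89}=y^3$$
and adjust the reciprocal entries. The matrix is inconsistent, since $c_{13}c_{34}c_{41}=y^3$. Its GMM vector is proportional to
$$w=[y,y,1,y,y,1,y,y,1]^T.$$
The ratio $(Cw)_i/w_i$ equals $6+2/y+y^2$ at a leaf and $3+4y+2/y^2$ at a centre. Both numbers are $9+3\sqrt3$. Thus six changed comparisons give $w_{ev}=w_{gm}$.

Some restriction on $n$ in Theorem 14 is necessary. For $n=3$ one error suffices. For $n=4$ two suffice: put $c_{12}=c_{34}\ne1$ in the matrix of ones.

### 4.2. The size of the steps

The table lists rounded values of the coefficient $\Gamma_k(h(\kappa))$ in (8).

| $KI$ at least | $m<n/2$ | $m<2n/3$ | $m<3n/4$ | $m<4n/5$ |
|---|---|---|---|---|
| $1/3$ | 0.0183 | 0.0021 | 0 | 0 |
| $7/8$ | 0.500 | 0.218 | 0 | 0 |
| $26/27$ | 1.333 | 0.771 | 0.208 | 0 |

The fraction in Corollary 13 changes from $2/3$ to $3/4$ at $1-\kappa\approx0.924$, and from $3/4$ to $4/5$ at $1-\kappa\approx0.987$.

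## 5. Summary

We examined the assertion of [11] that inconsistency forces the EVM and GMM vectors to differ. It holds for every order when there are at most $n/2-1$ errors. For large orders it holds when there are fewer than $2n/3$ errors, and Theorem 14 gives the exact point at which it first fails. Theorem 12 supplies the asymptotically optimal lower bound on the maximal compatibility index.

For large $n$, the number of errors needed for agreement is not monotone in the inconsistency. It is close to $n$ when $KI$ is fixed near $0$ or near $1$, and it falls to about $2n/3$ in between.

Apart from Theorem 8, the theorems concern large matrices. We have not determined the least order from which the formula of Theorem 14 holds, and the proof of Theorem 16 gives no explicit constants. All lower bounds apply to matrices on Saaty's discrete scale, but the constructions use arbitrary positive entries, so the thresholds on that scale may be higher.

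## Literature

[1] K. Ábele-Nagy, S. Bozóki, Ö. Rebák. Efficiency analysis of double perturbed pairwise comparison matrices. *Journal of the Operational Research Society* 69 (2018), 707–713.

[2] J. Ax. On Schanuel's conjectures. *Annals of Mathematics* 93 (1971), 252–268.

[3] S. Bozóki, L. Csató. Theoretical properties of the eigenvector method. arXiv:2603.24274, 2026.

[4] S. Bozóki, J. Fülöp, A. Poesz. On pairwise comparison matrices that can be made consistent by the modification of a few elements. *Central European Journal of Operations Research* 19 (2011), 157–175.

[5] G. Crawford, C. Williams. A note on the analysis of subjective judgment matrices. *Journal of Mathematical Psychology* 29 (1985), 387–405.

[6] D. M. DeTurck. The approach to consistency in the analytic hierarchy process. *Mathematical Modelling* 9 (1987), 345–352.

[7] A. Farkas. The analysis of the principal eigenvector of pairwise comparison matrices. *Acta Polytechnica Hungarica* 4(2) (2007), 99–115.

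[8] M. W. Herman, W. W. Koczkodaj. A Monte Carlo study of pairwise comparison. *Information Processing Letters* 57 (1996), 25–29.

[9] W. W. Koczkodaj. A new definition of consistency of pairwise comparisons. *Mathematical and Computer Modelling* 18(7) (1993), 79–84.

[10] W. W. Koczkodaj, R. Szwarc. On axiomatization of inconsistency indicators for pairwise comparisons. *Fundamenta Informaticae* 132 (2014), 485–500.

[11] K. Kułakowski, J. Mazurek, M. Strada. On the similarity between ranking vectors in the pairwise comparison method. arXiv:2010.04778, 2020. Journal version: *Journal of the Operational Research Society*, published online in 2021.

[12] S. Łojasiewicz. *Ensembles semi-analytiques*. IHÉS, 1965.

[13] J. Mazurek, K. Kułakowski, S. Ernst, M. Strada. Some notes on the similarity of priority vectors derived by the eigenvalue method and the geometric mean method. arXiv:2203.06221, 2022.

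[14] T. L. Saaty. A scaling method for priorities in hierarchical structures. *Journal of Mathematical Psychology* 15 (1977), 234–281.

[15] N. M. Tran. Pairwise ranking: choice of method can produce arbitrarily different rank order. *Linear Algebra and its Applications* 438 (2013), 1012–1024.
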